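\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,mdframed}
\usepackage[hidelinks]{hyperref}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Rd}{\mathcal{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\clash}{\operatorname{clash}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\maj}{\operatorname{maj}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Read}{\mathsf{Read}}
\newcommand{\Learn}{\mathsf{Learn}}
\newcommand{\unk}{\mathord{?}}
\newcommand{\st}{\mathord{\triangleright}}
\newcommand{\en}{\mathord{\triangleleft}}
\renewcommand{\paragraph}[1]{\smallskip\noindent\emph{#1}}

\title{Learning Small Verified Monitors with an NP~Oracle: A Factor-Three Threshold for Hidden~Markov~Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Learning Small Verified Monitors with an NP Oracle}
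\institute{}

\begin{document}
\maketitle

\begin{abstract}
A monitor for a hidden Markov model (HMM) must raise an alarm when the risk of the observed trace exceeds an upper threshold, and must stay silent when it is below a lower one. The distance between the thresholds is the tolerance. Tolerance can make correct monitors much smaller. We determine how much of this saving a learner can secure when the HMM is known, the horizon is coded in unary, and the learner has an NP oracle, which is the power of a monitor verifier. First, if $k$-state monitors exist for all thresholds with tolerance $\gamma$, then a verified monitor with at most $k$ states can be learned in expected polynomial time for any thresholds with tolerance $3\gamma$. Second, the factor three is optimal unless the polynomial hierarchy collapses. For every smaller factor, it is $\Sigma_2^p$-hard to distinguish HMMs that satisfy the assumption from HMMs that need more than $2^{k^c}$ states at the enlarged tolerance, where $c>0$ is a constant. In particular, monitor minimization is $\Sigma_2^p$-complete. Third, access to the model is essential. A learner restricted to risk queries and adversarially answered equivalence queries needs exponentially many queries or states, for every constant factor.
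\end{abstract}

\section{Introduction}

A runtime monitor watches the sensor readings of a system and warns when the system is probably in danger. Since it runs next to the system and has to be trusted, it should be small and verified. Van der Maas and Junges~\cite{MJ25} study monitors that are deterministic finite automata (DFAs), for systems given as hidden Markov models (HMMs). They prove that verifying such a monitor up to a unary-coded horizon is coNP-complete. They also obtain correct monitors by placing their verifier inside the learning algorithm L$^\star$~\cite{Ang87}. This leaves the size of the monitor open, and that is our subject: \emph{If we can afford to verify monitors, can we also afford to find small ones?}

\paragraph{What is a correct monitor?}
The \emph{risk} of a trace is the expected danger of the current hidden state, given the observations so far. A specification has two thresholds $\lambda_s\le\lambda_u$. A correct monitor accepts the traces with risk above $\lambda_u$ and rejects those with risk below $\lambda_s$. It may answer freely on \emph{inconclusive} traces, whose risk lies in between, and on words that are impossible or longer than the horizon. We call $\lambda_u-\lambda_s$ the \emph{tolerance}.

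\paragraph{Why are small monitors hard to find?}
The learner of~\cite{MJ25} answers its membership queries according to one fixed threshold and stops at the first correct hypothesis. Its experiments show that tolerance reduces the size of the result. However, the only available bound on that size comes from the automaton for the fixed threshold, and learning with don't-care answers is listed as future work. The difficulty is that tolerance leaves many correct languages, with no canonical smallest one. The learner must decide that \emph{some} small automaton is right on \emph{all} of exponentially many traces.

\paragraph{Illustrative toy example.}
A pump is worn with probability $1/2$. In each step it rattles with probability $2/3$ if it is worn, and with probability $1/3$ otherwise. The risk is the conditional probability of wear. We want a monitor for the thresholds $0.2$ and $0.8$. Let us ask for more: a \emph{candidate} consists of a lower, a middle and an upper monitor, meant for $(0.2,0.4)$, $(0.4,0.6)$ and $(0.6,0.8)$. Suppose that after a single rattle the upper monitor of one candidate raises an alarm, while the middle monitor of another does not. The first claims that the risk is at least $0.6$, and the second that it is at most $0.6$. Computing this one risk, which is $2/3$, removes the second candidate. Such a trace can be found by comparing the candidates, without verifying either of them.

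\paragraph{Our learning approach.}
Two candidates either contradict each other in this way or they do not. If they do not, every counterexample to the middle monitor of one, taken with respect to the outer thresholds, also removes the other. So in every pair of candidates, one can be used to remove the other. A random candidate therefore removes half of the remaining ones on average. With an NP oracle to do the sampling, we obtain in expected polynomial time a verified monitor that is no larger than the best middle monitor (Thm.~\ref{thm:learn}). The outer monitors only affect the running time. Since verification is coNP-complete, this oracle is no stronger than a verifier for arbitrary HMMs.

\paragraph{Computational complexity results.}
One might hope to split the tolerance into two parts, or not at all, and accept a somewhat larger monitor in return. Unless the polynomial hierarchy collapses, this fails even for monitors of stretched-exponential size (Thm.~\ref{thm:hard}). The proof needs small automata that never contradict each other on any word, and that almost all recover a bit which is hidden from a much larger automaton. We build them by a recursive construction (Lem.~\ref{lem:reader}).

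\paragraph{Contributions.}
For a known HMM and a unary-coded horizon, let $\opt_\gamma$ be the least number of states that suffices for every specification with tolerance $\gamma$.
\textbf{(1)}~With an NP oracle, we learn a monitor with at most $\opt_\gamma$ states for any specification with tolerance $3\gamma$, in expected time polynomial in the input and in $\opt_\gamma$. Without tolerance, the same method yields a minimum monitor (Sec.~\ref{sec:learn}).
\textbf{(2)}~We prove that no smaller factor is possible unless the polynomial hierarchy collapses, and that monitor minimization is $\Sigma_2^p$-complete (Sec.~\ref{sec:hard}).
\textbf{(3)}~We prove unconditionally that no constant factor is possible for learners that see the HMM only through risk queries and adversarially answered equivalence queries (Sec.~\ref{sec:mat}).
The results are theoretical, and we report no implementation.

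\section{Formal Problem Statement}

\paragraph{Automata.}
DFAs are complete, and their size is their number of states. Allowing partial DFAs changes sizes by at most one. A nondeterministic finite automaton (NFA) has one initial state. We write $\Lang(A)$ for the language of $A$. Logarithms are binary.

\subsection{Models}

We use the model of~\cite{JTS21,MJ25}. Probabilities, risks and thresholds in the input are rationals coded in binary.

\begin{definition}[HMM]
An HMM $\M=(S,\iota,\mathbf{P},Z,\mathsf{obs},r)$ consists of a finite Markov chain with states $S$, initial state $\iota$ and transition matrix $\mathbf{P}$, a finite set $Z$ of observations, a labelling $\mathsf{obs}\colon S\to Z$, and a risk function $r\colon S\to\mathbb{Q}_{\ge0}$.
\end{definition}

Let $X_1=\iota,X_2,\dots$ be the run of the chain. The \emph{forward vector} $f(\tau)$ of a word $\tau\in Z^t$, $t\ge1$, has entries
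\[ f(\tau)_s=\Pr[\,\mathsf{obs}(X_1)\cdots\mathsf{obs}(X_t)=\tau \text{ and } X_t=s\,]. \]
For each $z\in Z$, the vector $f(\tau z)$ is a fixed linear function of $f(\tau)$. A \emph{trace} is a word with $f(\tau)\ne0$. Its \emph{risk} is
\[ R(\tau)=\frac{\sum_s f(\tau)_s\, r(s)}{\sum_s f(\tau)_s}, \]
and can be computed in polynomial time.

\subsection{Small Correct Monitors}

Fix $\M$ and a horizon $h$. A \emph{monitor} is a DFA over $Z$.

\begin{definition}[Correct monitor]
Let $0\le\lambda\le\lambda'$. With respect to $(\lambda,\lambda')$, a trace $\tau$ of length at most $h$ is \emph{safe} if $R(\tau)<\lambda$ and \emph{unsafe} if $R(\tau)>\lambda'$. A \emph{counterexample} to a monitor is a safe trace that it accepts (a \emph{false alarm}) or an unsafe trace that it rejects (a \emph{missed alarm}). A monitor without counterexamples is \emph{$(\lambda,\lambda')$-correct}.
\end{definition}

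\begin{definition}[Optimal size]
We write $\opt(\lambda,\lambda')$ for the least size of a $(\lambda,\lambda')$-correct monitor, and put $\opt_\gamma=\max_{\lambda\ge0}\opt(\lambda,\lambda+\gamma)$.
\end{definition}

A correct monitor stays correct when the interval $[\lambda,\lambda']$ is enlarged. With an NP oracle, one can verify a monitor and find a counterexample in polynomial time.

\begin{mdframed}
\textbf{Problem statements.} The input contains an HMM, thresholds $\lambda_s\le\lambda_u$, and a horizon $h$ in unary.
\begin{enumerate}
\item \emph{Minimization.} Given $k$ in unary, decide whether $\opt(\lambda_s,\lambda_u)\le k$.
\item \emph{Learning with factor $\alpha\ge1$.} Given $\gamma$ with $\lambda_u-\lambda_s\ge\alpha\gamma$, find a $(\lambda_s,\lambda_u)$-correct monitor with at most $\opt_\gamma$ states.
\end{enumerate}
\end{mdframed}

We call a learner \emph{efficient} if it is a randomized algorithm with an NP oracle whose expected running time is polynomial in the input length and in $\opt_\gamma$.

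\section{Learning Small Monitors}\label{sec:learn}

We solve Problem~2 with factor three. The learner needs small monitors for only three intervals, and these may have different lengths.

\begin{theorem}\label{thm:learn}
There is a randomized algorithm with an NP oracle that does the following. It receives an HMM, thresholds $\lambda_0\le\lambda_1\le\lambda_2\le\lambda_3$, and numbers $h$ and $k\ge2$ in unary, such that
\[ \opt(\lambda_{i-1},\lambda_i)\le k\qquad\text{for } i=1,2,3. \]
In expected polynomial time, it returns a $(\lambda_0,\lambda_3)$-correct monitor with at most $\opt(\lambda_1,\lambda_2)$ states. The expected number of monitors that it verifies is $O(|Z|\,k\log^2k)$.
\end{theorem}

\begin{corollary}\label{cor:three}
Learning with factor three has an efficient learner.
\end{corollary}

\begin{corollary}\label{cor:zero}
If $\lambda_s=\lambda_u$, a correct monitor of minimum size can be found with an NP oracle, in expected time polynomial in the input length and in that size.
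\end{corollary}

Corollary~\ref{cor:zero} makes the best possible use of impossible traces, of traces beyond the horizon, and of traces whose risk equals the threshold.

\paragraph{Outline of the proof.}
In Sec.~\ref{sec:clash} we compare two candidates in polynomial time, without an oracle. In Sec.~\ref{sec:loop} we use the comparison as a constraint on all future candidates. Because the comparison needs no oracle, an NP oracle can sample from the candidates that satisfy these constraints.

\subsection{Comparing Two Candidates}\label{sec:clash}

\begin{definition}[Candidate]
A \emph{candidate} is a triple $A=(A_1,A_2,A_3)$ of monitors. A trace \emph{refutes} $A$ if, for some $i$, it is a counterexample to $A_i$ with respect to $(\lambda_{i-1},\lambda_i)$. A candidate is \emph{genuine} if no trace refutes it.
\end{definition}

\begin{definition}[Clash]
A \emph{clash} between candidates $A$ and $B$ is a trace $\tau$ of length at most $h$ such that, for some $i\in\{1,2\}$,
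\[ R(\tau)\ne\lambda_i\quad\text{and}\quad \tau\in\bigl(\Lang(A_{i+1})\setminus\Lang(B_i)\bigr)\cup\bigl(\Lang(B_{i+1})\setminus\Lang(A_i)\bigr). \]
\end{definition}

The case $A=B$ is allowed. The trace in the pump example is a clash with $i=2$.

\begin{lemma}\label{lem:compare}
Let $A$ and $B$ be candidates.
\begin{enumerate}
\item[(a)] Every clash between $A$ and $B$ refutes at least one of them.
\item[(b)] If there is no clash, then every counterexample to $B_2$ with respect to $(\lambda_0,\lambda_3)$ refutes $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By symmetry, assume that $A_{i+1}$ accepts $\tau$ and $B_i$ rejects it. If $R(\tau)>\lambda_i$, then $B_i$ misses an alarm with respect to $(\lambda_{i-1},\lambda_i)$. If $R(\tau)<\lambda_i$, then $A_{i+1}$ raises a false alarm with respect to $(\lambda_i,\lambda_{i+1})$.

(b) Suppose that $B_2$ accepts $\tau$ and $R(\tau)<\lambda_0$. Then $R(\tau)\ne\lambda_1$. As $\tau$ is not a clash, $A_1$ accepts it, which is a false alarm with respect to $(\lambda_0,\lambda_1)$. Suppose instead that $B_2$ rejects $\tau$ and $R(\tau)>\lambda_3$. Then $R(\tau)\ne\lambda_2$. As $\tau$ is not a clash, $A_3$ rejects it, which is a missed alarm with respect to $(\lambda_2,\lambda_3)$. \qed
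\end{proof}

Finding a trace whose risk \emph{exceeds} a threshold is NP-hard~\cite{MJ25}. A clash only needs a risk that \emph{differs} from a threshold. This can be decided by the linear algebra used for equivalence of probabilistic automata~\cite{Tze92}.

\begin{lemma}\label{lem:find}
A deterministic polynomial-time algorithm finds a clash between two given candidates or reports that none exists.
\end{lemma}

\begin{proof}
There are four cases to try. In each, we have DFAs $D,D'$ and a threshold $\lambda$. Put $\varphi(\tau)=\sum_s f(\tau)_s\,(r(s)-\lambda)$. Then $\varphi(\tau)\ne0$ iff $\tau$ is a trace and $R(\tau)\ne\lambda$. We seek $\tau\in\Lang(D)\setminus\Lang(D')$ with $|\tau|\le h$ and $\varphi(\tau)\ne0$.

For a state $p$ of the product of $D$ and $D'$, and $1\le t\le h$, let $W_{t,p}$ be the set of words of length $t$ that lead to $p$. We compute $U_{t,p}\subseteq W_{t,p}$ with at most $|S|$ elements such that $f(U_{t,p})$ and $f(W_{t,p})$ have the same linear span. For $t=1$, inspect all letters. By linearity, the span for $(t+1,p')$ is generated by the vectors $f(\tau z)$ where $\tau\in U_{t,p}$ and $z$ leads from $p$ to $p'$. Gaussian elimination selects a basis among them. These are forward vectors of words of length at most $h$, so they have polynomial bit length.

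Finally, $\varphi(\tau)$ is linear in $f(\tau)$. Hence $\varphi$ vanishes on $W_{t,p}$ iff it vanishes on $U_{t,p}$. We test this for all $t$ and all $p$ that are accepting in $D$ and rejecting in $D'$. \qed
\end{proof}

Let $\clash(A,B)$ be the trace that this algorithm returns when $A$ and $B$ are supplied in lexicographic order. Thus $\clash(A,B)=\clash(B,A)$.

\subsection{The Learning Loop}\label{sec:loop}

We use a theorem of Bellare, Goldreich and Petrank~\cite{BGP00}. For every NP relation, there is a randomized polynomial-time algorithm with an NP oracle that, on any input with a witness, succeeds with at least constant probability and then returns a uniformly distributed witness. Repetition gives exact uniform sampling in expected polynomial time.

For $1\le k'\le k$, consider the candidates whose monitors have the state sets $\{1,\dots,k\}$, $\{1,\dots,k'\}$ and $\{1,\dots,k\}$, each with initial state $1$. For a set $X$ of traces and a set $Y$ of candidates, let $V(X,Y)$ consist of those candidates $A$ such that
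\begin{itemize}
\item no trace in $X$ refutes $A$, and
\item for each $B\in Y$ that has a clash with $A$, the trace $\clash(A,B)$ does not refute $A$.
\end{itemize}
By Lem.~\ref{lem:find}, membership in $V(X,Y)$ is decidable in polynomial time. With the oracle, we can therefore test this set for emptiness and sample from it. In the second condition, the trace depends on $A$. A single stored candidate $B$ can thus stand for exponentially many test traces.

\begin{mdframed}
$\Learn(k,k')$. Start with $X=Y=\emptyset$ and repeat:
\begin{enumerate}
\item If $V(X,Y)$ is empty, return \emph{none}.
\item Draw $B$ uniformly from $V(X,Y)$.
\item Verify $B_2$ with respect to $(\lambda_0,\lambda_3)$. If it is correct, return it.
\item Add the counterexample to $X$, and add $B$ to $Y$.
\end{enumerate}
\end{mdframed}

\begin{lemma}\label{lem:loop}
$\Learn(k,k')$ runs in expected polynomial time and verifies an expected number of $O(|Z|\,k\log(k+1))$ monitors. If a genuine candidate of the given sizes exists, it does not return \emph{none}.
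\end{lemma}

\begin{proof}
A candidate is removed only when a trace refutes it, so genuine candidates are never removed.

Say that $B$ \emph{beats} $A$ if they have no clash or if $\clash(A,B)$ refutes $A$. Suppose that $B$ is drawn and the round reaches step~4. Then every candidate beaten by $B$ is removed. If there is no clash, this follows from Lem.~\ref{lem:compare}(b), whichever counterexample the verifier returns. Otherwise it follows from the definition of $V(X,Y)$.

By Lem.~\ref{lem:compare}(a) and the symmetry of $\clash$, for all $A$ and $B$ at least one beats the other. Let $V$ be the current set of candidates. At least $|V|^2/2$ ordered pairs $(B,A)\in V^2$ are then such that $B$ beats $A$. So a uniform $B$ beats at least $|V|/2$ candidates in expectation.

Let $N_t$ be the number of candidates after $t$ rounds, with $N_t=0$ if the loop has returned. We have shown that $\mathbb{E}[N_t]\le2^{-t}N_0$. The probability that more than $t$ monitors are verified is therefore at most $2^{-t}N_0$. Counting transition tables and accepting sets gives $\log N_0\le3k(|Z|\log k+1)$, which proves the bound on verifications. Round $t$ takes expected time polynomial in $t$ and the input, so the geometric tail also bounds the total time. \qed
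\end{proof}

\begin{proof}[of Thm.~\ref{thm:learn}]
Under the assumption, a genuine candidate exists whenever $\opt(\lambda_1,\lambda_2)\le k'\le k$, since we may add unreachable states. In particular, $\Learn(k,k)$ returns a monitor. Perform a binary search that maintains numbers $a<b$, initially $0$ and $k$. The invariant is that $\Learn(k,b)$ has returned a monitor, and that $a=0$ or $\Learn(k,a)$ has returned \emph{none}. It implies $a<\opt(\lambda_1,\lambda_2)$. After $O(\log k)$ calls, we have $b=a+1\le\opt(\lambda_1,\lambda_2)$. \qed
\end{proof}

\begin{proof}[of Cors.~\ref{cor:three} and~\ref{cor:zero}]
Put $\lambda_i=\lambda_s+i\gamma$, and run $\Learn(k,k)$ for $k=1,2,\dots$ until a monitor is returned. This happens at $k=\opt_\gamma$ at the latest. The monitor is $(\lambda_s,\lambda_u)$-correct because $\lambda_3\le\lambda_u$. For Cor.~\ref{cor:zero}, let all four thresholds equal $\lambda_s$. Three copies of a minimum monitor then form a genuine candidate. \qed
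\end{proof}

\section{Computational Complexity}\label{sec:hard}

We now show that the factor in Cor.~\ref{cor:three} cannot be lowered.

\begin{theorem}\label{thm:hard}
There is a constant $c>0$ such that the following holds for every rational $\varepsilon\in(0,1/12]$. Given an HMM with four observations and risks in $[0,1]$, and given $h$ and $k$ in unary, it is $\Sigma_2^p$-hard to distinguish
\[ \opt_{1/3+\varepsilon}\le k \qquad\text{from}\qquad \opt(\varepsilon,1-\varepsilon)>2^{k^c}. \]
The reduction is deterministic and many-one.
\end{theorem}

In the first case, both $\opt(\varepsilon,1/2)$ and $\opt(1/2,1-\varepsilon)$ are at most $k$. So the hardness also applies when the three intervals of Thm.~\ref{thm:learn} are replaced by two.

\begin{corollary}\label{cor:min}
Minimization is $\Sigma_2^p$-complete.
\end{corollary}

\begin{proof}
For membership, guess a monitor and verify it. Hardness follows from Thm.~\ref{thm:hard}, since $\opt(\varepsilon,1-\varepsilon)\le\opt_{1/3+\varepsilon}$. \qed
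\end{proof}

\begin{corollary}\label{cor:opt}
If learning with some factor $\alpha<3$ has an efficient learner, then the polynomial hierarchy collapses to its third level. This remains true if the learner may return any correct monitor with $(\opt_\gamma)^c$ bits of memory, described by Boolean circuits.
\end{corollary}

\begin{proof}
Choose $\varepsilon$ with $1-2\varepsilon\ge\alpha\gamma$, where $\gamma=1/3+\varepsilon$. On an instance of Thm.~\ref{thm:hard}, run the learner for the thresholds $(\varepsilon,1-\varepsilon)$. Stop it after three times the expected time bound that applies when $\opt_\gamma\le k$. Accept if it has returned a monitor with at most $2^{k^c}$ states and the oracle confirms that this monitor is correct. For large $k$, we accept with probability at least $2/3$ in the first case, and we never accept in the second. The reduction below has $k\to\infty$, so $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}\subseteq\mathrm{P}^{\mathrm{NP}}/\mathrm{poly}$. The Karp--Lipton theorem~\cite{KL80}, relative to an NP oracle, gives the collapse. \qed
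\end{proof}

\paragraph{Outline of the proof.}
The HMM will have risks close to $0$, $1/3$, $2/3$ and $1$. With tolerance slightly above $1/3$, a monitor never has to separate neighbouring levels. It suffices to have a small automaton that may abstain on the two middle levels, but never confuses the lower two levels with the upper two. In Sec.~\ref{sec:nfa} we show how to prescribe risk levels. In Sec.~\ref{sec:reader} we construct automata that abstain in this way. In Sec.~\ref{sec:red} we arrange that a solution of a $\Sigma_2^p$ instance selects one that never abstains on the outer levels.

\subsection{From NFAs to Risk Levels}\label{sec:nfa}

\begin{lemma}\label{lem:nfa}
Let $L_0=\{0,1\}^\ell$ and $L_1,\dots,L_m\subseteq\{0,1\}^\ell$ be given by NFAs with at most $s$ states in total, where $\ell,m\ge1$. Let $\rho_0,\dots,\rho_m\in[0,1]$ and $\eta\in(0,1]$ be rational. In time polynomial in $\ell$, $s$ and the input length, one can construct an HMM with observations $\{0,1,\st,\en\}$ and the following properties.
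\begin{enumerate}
\item[(a)] Its set of traces depends only on $\ell$. The traces ending in $\en$ are exactly the words $\st w\en$ with $w\in\{0,1\}^\ell$. All other traces have risk $0$.
\item[(b)] If $j$ is the largest index with $w\in L_j$, then $|R(\st w\en)-\rho_j|\le\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\theta=1/(2s+1)$ and $\mu=\eta/(ms^\ell)$. The HMM has an initial state and an absorbing sink, both labelled $\st$. For each NFA state $p$, bit $\sigma$ and $1\le t\le\ell$, it has a state $(p,\sigma,t)$ labelled $\sigma$. It also has states $e_0,\dots,e_m$ labelled $\en$. State $e_j$ has risk $\rho_j$, and all other states have risk $0$.

Consider a transition of the $j$th NFA from $p$ to $p'$ on $\sigma'$. For all $\sigma$ and $t<\ell$, it gives an edge from $(p,\sigma,t)$ to $(p',\sigma',t+1)$ with probability $\theta$. If $p$ is initial, it also gives an edge from the initial state to $(p',\sigma',1)$ with probability $\theta\mu^{m-j}$. For each accepting state $p$ of the $j$th NFA, the states $(p,\sigma,\ell)$ move to $e_j$ with probability $\theta$. At every state these probabilities sum to less than $1$. The remainder goes to the sink.

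Every word of length at most $\ell$ has a run in the NFA for $L_0$, which gives (a). Let $a_j(w)\le s^\ell$ be the number of accepting runs of the $j$th NFA on $w$. The entry of $f(\st w\en)$ at $e_j$ is $\theta^{\ell+1}\mu^{m-j}a_j(w)$. Hence
\begin{equation}\label{eq:risk}
R(\st w\en)=\frac{\sum_j\rho_j\,\mu^{-j}a_j(w)}{\sum_j\mu^{-j}a_j(w)}.
\end{equation}
Relative to the largest index with $a_j(w)\ge1$, the smaller indices have total weight at most $m\mu s^\ell=\eta$. This gives (b). \qed
\end{proof}

\subsection{Readers That Never Contradict Each Other}\label{sec:reader}

A \emph{program} of length $L$ and width $K$ reads a word in $\{0,1\}^L$ once from left to right. It has $K$ states, and its deterministic transition function may depend on the position.

\begin{definition}[Reader]
A \emph{reader} $\Rd$ is a program that receives a coin bit together with each input bit. It has a fixed start state, and its last state determines an output in $\{0,1,\unk\}$. We write $\Rd(w,\xi)$ for its output on the word $w$ with coins $\xi$. It is \emph{consistent} if there are no $w,\xi,\xi'$ with $\Rd(w,\xi)=0$ and $\Rd(w,\xi')=1$.
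\end{definition}

\begin{lemma}\label{lem:reader}
For $n\ge2$, one can construct in time $\poly(n)$ a consistent reader $\Rd$ whose length $L$ and width are polynomial in $n$, with the following property. For every program of length $L$ and width at most $2^n$, and every start state, there are words $w_0,w_1$ that lead the program to the same state and satisfy
\[ \Pr_\xi[\Rd(w_b,\xi)=b]\ge1-\frac1{40n}\qquad\text{for } b=0,1, \]
where $\xi$ is uniform.
\end{lemma}

The input will carry many parallel \emph{lanes}, of which the reader follows one at a time. Two executions that both give an answer must at some moment have followed the same lane, and this makes them consistent. Each lane is built from three lanes of the level below. To obstruct it, the program must obstruct two of these three on average. So each level doubles the memory that the program needs, but adds only a constant number of bits to the reader.

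\begin{proof}
Put $J=\lceil\log n\rceil$, and fix the constants $N=2^{11}$, $T=5\binom N2$ and $\beta=1/400$. For $0\le j\le J$, level $j$ has $3^{J-j}$ lanes. We define a format for \emph{segments} of level $j$, and a procedure $\Read_j(i)$ that reads one segment on behalf of lane $i$. Every bit string of the right length is a segment.

\paragraph{Level $0$.}
A segment has the form $uv$. Both $u$ and $v$ consist of $3^J$ symbols, one for each lane, and each symbol has $2J$ bits. $\Read_0(i)$ returns $0$ if $u_i=v_i$, and $1$ otherwise.

\paragraph{Level $j\ge1$.}
Lane $i$ \emph{owns} the lanes $3i-2$, $3i-1$ and $3i$ of level $j-1$. A segment consists of $11$ padding bits and $T$ \emph{steps}. A step is a segment of level $j-1$, followed by one \emph{flag} bit for each lane of level $j-1$. $\Read_j(i)$ proceeds as follows.
\begin{enumerate}
\item Use the coins at the padding bits to draw a vertex $\nu\in\{1,\dots,N\}$. Let $G$ be the complete graph on these $N$ vertices, with five copies of each edge. Thus $G$ starts with $T$ edges.
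\item In each step, do nothing if $G$ has no three pairwise disjoint edges. Otherwise, assign the lexicographically first such triple to the three owned lanes. If $\nu$ lies on one of these edges, run $\Read_{j-1}$ on the lane of that edge. Then, for each of the three edges whose lane has flag $1$, delete one copy from $G$. If $\nu$ lies on a deleted edge, \emph{record} the result of the run for that edge.
\item After the last step, call the lane \emph{stuck} if $G$ still has three pairwise disjoint edges. In that case return $\unk$. Otherwise, let $Q$ be the set of endpoints of the lexicographically first maximal matching of $G$. Then $|Q|\le4$, and all five copies of every edge that avoids $Q$ have been deleted.
\item Return $b\in\{0,1\}$ if $\nu\notin Q$ and, for every edge at $\nu$ that avoids $Q$, at least three of its five recorded results equal $b$. Otherwise return $\unk$.
\end{enumerate}
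The graph $G$, the assignment of edges to lanes, and the set $Q$ depend only on the flags. In particular, they do not depend on the coins.

\paragraph{Size.}
The segment lengths satisfy $\ell_0=4J\cdot3^J$ and $\ell_j=11+T(\ell_{j-1}+3^{J-j+1})$, so $\ell_J=2^{O(J)}$. At most one call per level is active at any time. A call at level $j\ge1$ stores $\nu$, $G$, the current triple and its results, which takes a constant number of bits. These data also determine the lane of the next call. Level $0$ stores $O(J)$ bits. So $\Read_J(1)$ is a reader of width $2^{O(J)}$, and its transition tables can be written down in time $\poly(n)$.

\paragraph{Consistency.}
We claim that two executions of $\Read_j(i)$ on the same segment never return $0$ and $1$. For $j=0$, no coins are used. For $j\ge1$, suppose that they draw $\nu$ and $\nu'$ and return the bits $b$ and $b'$. Neither vertex lies in $Q$, so some edge that avoids $Q$ contains both. This also holds when $\nu=\nu'$. The two executions record their five results for this edge in the same steps and on the same lanes. At least three results of the first equal $b$, and at least three of the second equal $b'$. Hence there is a segment and a lane of level $j-1$ on which they obtain $b$ and $b'$. By induction, $b=b'$.

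\paragraph{Hiding the bit.}
We prove the following by induction on $j$. For every program of length $\ell_j$ and width at most $2^n$, and every start state, there are segments $w_0,w_1$ that lead to the same state and have fewer than $2^{J-j}$ bad lanes. Here, lane $i$ is \emph{good} if, for both $b$, $\Read_j(i)$ returns $b$ on $w_b$ with probability at least $1-\beta$. Otherwise it is \emph{bad}.

For $j=0$, identify the symbols with the field of order $4^J$, and the lanes with distinct field elements. There are $(4^J)^{2^J}>2^n$ polynomials of degree less than $2^J$. So two distinct polynomials have value tables $u,u'$ that lead the program to the same state. Put $w_0=uu$ and $w_1=u'u$. A lane is bad only if the polynomials agree on it, which happens for fewer than $2^J$ lanes.

For $j\ge1$, start both words with the same padding and extend them step by step. Before each step, the two prefixes lead to the same state. Apply the induction hypothesis to the next part of the program, starting in this state, and append the two resulting segments. Then append the same flags to both words, with flag $1$ exactly for the good lanes of this pair of segments. The extended prefixes again lead to the same state.

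Over all $T$ steps, fewer than $T\cdot2^{J-j+1}$ flags are $0$. Since $G$ only shrinks, a stuck lane has assigned three edges in every step. At most $T$ of these $3T$ assignments led to a deletion. So at least $2T$ flags of its owned lanes are $0$. Different lanes own disjoint triples, and therefore fewer than $2^{J-j}$ lanes are stuck.

It remains to show that a lane that is not stuck is good. We have $\Pr[\nu\in Q]\le4/N$. Fix $\nu\notin Q$ and $b$. The recorded results on $w_b$ come from good lanes in different steps. So they are independent, and each differs from $b$ with probability at most $\beta$. For a fixed edge, three or more of the five results differ from $b$ with probability at most $10\beta^3$. Hence $\Read_j(i)$ fails to return $b$ with probability at most
\[ \frac4N+10N\beta^3<0.00196+0.00033<\beta. \]
This completes the induction. At level $J$ there is no bad lane.

\paragraph{Reducing the error.}
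The reader $\Rd$ runs $\Read_J(1)$ on $n+1$ consecutive segments. It outputs $b$ if more than half of the runs return $b$, and $\unk$ otherwise. Any two majorities intersect, so $\Rd$ is consistent. Choose the pairs of segments one after the other, as above. On $w_b$, the runs fail independently with probability at most $\beta$. So $\Rd$ fails with probability at most $2^{n+1}\beta^{(n+1)/2}=10^{-(n+1)}\le1/(40n)$. \qed
\end{proof}

\subsection{Reduction from Quantified Satisfiability}\label{sec:red}

We use the list-decoding theorem of Guruswami and Sudan~\cite{GS99}. Let $E\subseteq\F_q^2$, and let $d,t\ge1$ be integers with $t^2>d\,|E|$. Then all polynomials over $\F_q$ of degree at most $d$ whose graph contains at least $t$ points of $E$ can be listed in time polynomial in $q$ and $d$.

\begin{proof}[of Thm.~\ref{thm:hard}]
Let $C(x,x')$ be a Boolean circuit. By padding, assume that it has at most $n\ge2$ gates and that $x,x'\in\{0,1\}^n$. Call $x$ \emph{winning} if $C(x,x')=1$ for all $x'$. Deciding whether a winning $x$ exists is $\Sigma_2^p$-complete~\cite{Sto76}.

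Take the reader $\Rd$ of Lem.~\ref{lem:reader}, with length $L$. Let $q$ be the least prime with $q\ge800n^2(L+1)$. It is polynomial in $n$.

\paragraph{Data words.}
A \emph{block} consists of $L$ groups, each with $q$ coin bits followed by one input bit. It encodes one word $w\in\{0,1\}^L$ and $q$ coin sequences $\xi_\zeta\in\{0,1\}^L$, indexed by $\zeta\in\F_q$. A \emph{data word} $y$ consists of $q$ blocks, indexed by $a\in\F_q$. Let $\res_y(a,\zeta)$ be the value $\Rd(w,\xi_\zeta)$ in block $a$.

For $x\in\{0,1\}^n$, let $p_x$ be the polynomial over $\F_q$ with coefficients $x_1,\dots,x_n$. Define $\maj_x(y)=b\in\{0,1\}$ if $\res_y(a,p_x(a))=b$ for more than $q/2$ values of $a$. Otherwise, put $\maj_x(y)=\unk$. For fixed $x$, an automaton with $\poly(n)$ states computes $\maj_x$. It keeps the position, one coin bit, the state of $\Rd$, and two counters.

Call $y$ \emph{positive} if more than $q/2$ blocks $a$ have some $\zeta$ with $\res_y(a,\zeta)=1$. An NFA of polynomial size recognizes the positive words by guessing $\zeta$ in each block. Since $\Rd$ is consistent, all $x$ and $y$ satisfy
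\begin{equation}\label{eq:sound}
\maj_x(y)=1\ \Rightarrow\ y\text{ is positive},\qquad \maj_x(y)=0\ \Rightarrow\ y\text{ is not positive}.
\end{equation}

\paragraph{Certificates.}
A set $E\subseteq\F_q^2$ \emph{covers} $x$ if it contains at least $q/2$ points of the graph of $p_x$. Call $E$ \emph{harmless} if $|E|\le q^2/(10n)$ and $E$ covers no winning $x$.

Harmlessness is in NP. Indeed, the size bound gives $(q/2)^2>n|E|$, so all covered $x$ can be listed in polynomial time. A witness supplies, for each of them, an $x'$ with $C(x,x')=0$. By the Cook--Levin construction, we can compute a CNF formula $\Phi(z)$ with the following property. The first $q^2$ bits of $z$ encode a set $E(z)$, and a set is harmless iff it equals $E(z)$ for some satisfying assignment $z$.

Call a word $yz$ \emph{certified} if
\begin{enumerate}
\item[(i)] $z$ satisfies $\Phi$,
\item[(ii)] every pair $(a,\zeta)$ with $\res_y(a,\zeta)=\unk$ lies in $E(z)$, and
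\item[(iii)] $\res_y$ does not take both of the values $0$ and $1$.
\end{enumerate}
An NFA of polynomial size recognizes the uncertified words. For (i), it guesses a violated clause. For (ii), it guesses a pair, simulates $\Rd$, and checks one bit of $z$. For (iii), it guesses two pairs and simulates $\Rd$ for both.

Let $x$ be winning and $yz$ certified. By (i), more than $q/2$ points of the graph of $p_x$ lie outside $E(z)$. By (ii) and (iii), they all yield the same bit. Thus
\begin{equation}\label{eq:complete}
x\text{ is winning and }yz\text{ is certified}\ \Rightarrow\ \maj_x(y)\ne\unk.
\end{equation}

\paragraph{The HMM.}
Apply Lem.~\ref{lem:nfa} with $\ell=|yz|$ and $\eta=\varepsilon/2$. Let $L_1$ contain the words $yz$ with positive $y$, let $L_2$ contain the uncertified words, and let $L_3=L_1\cap L_2$. Take $(\rho_0,\rho_1,\rho_2,\rho_3)=(0,1,1/3,2/3)$ and $h=\ell+2$. We assign each trace $\st yz\en$ a \emph{risk level}:
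\[
\begin{array}{l|cc}
 & \ y\text{ not positive}\ & \ y\text{ positive}\ \\ \hline
yz\text{ certified} & 0 & 3\\
yz\text{ uncertified}\ & 1 & 2
\end{array}
\]
Traces that do not end in $\en$ have level $0$. A trace of level $i$ has risk within $\varepsilon/2$ of $i/3$. The construction takes polynomial time.

\paragraph{Some $x$ is winning.}
We define two monitors, both of which reject all words that do not end in $\en$. The monitor $D_{\mathrm{low}}$ accepts $\st yz\en$ iff $\maj_x(y)\ne0$. The monitor $D_{\mathrm{high}}$ accepts it iff $\maj_x(y)=1$. Both have at most $k:=n^\kappa$ states, for an absolute integer constant $\kappa$. By~\eqref{eq:sound} and~\eqref{eq:complete}:
\begin{itemize}
\item $D_{\mathrm{low}}$ rejects level $0$ and accepts levels $2$ and $3$.
\item $D_{\mathrm{high}}$ rejects levels $0$ and $1$ and accepts level $3$.
\end{itemize}
Consider any thresholds $(\lambda,\lambda+1/3+\varepsilon)$. If there is no safe trace or no unsafe trace, one state suffices. Otherwise, the risks of a safe and an unsafe trace differ by more than $1/3+\varepsilon$, so the level of the latter is higher by at least two. If some safe trace has level $1$, then all unsafe traces have level $3$, and $D_{\mathrm{high}}$ is correct. If not, all safe traces have level $0$, and $D_{\mathrm{low}}$ is correct. Hence $\opt_{1/3+\varepsilon}\le k$.

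\paragraph{No $x$ is winning.}
Now every set of at most $q^2/(10n)$ points is harmless. We first fix good coins, by the sampling argument of Newman~\cite{New91}. They are needed only in this analysis, and the reduction does not compute them.

Draw $q$ independent uniform coin sequences $\xi_\zeta$. Consider a pair $(w,b)$ with $\Pr_\xi[\Rd(w,\xi)\ne b]\le1/(40n)$. By Hoeffding's inequality, the probability that $\Rd(w,\xi_\zeta)\ne b$ for more than $q/(20n)$ indices $\zeta$ is at most
\[ \exp\bigl(-q/(800n^2)\bigr)\le e^{-(L+1)}. \]
There are at most $2^{L+1}$ such pairs. So we can fix sequences for which this happens for none of them.

Let $D$ be a monitor with at most $2^n$ states. On blocks that carry the fixed coins, $D$ acts on the input bits as a program of length $L$ and width at most $2^n$. Apply Lem.~\ref{lem:reader} to one block after another. This gives data words $y_0,y_1$ such that $D$ reaches the same state on $\st y_0$ and $\st y_1$. In each block of $y_b$, all but at most $q/(20n)$ results equal $b$. By consistency, the other results equal $\unk$. So both words satisfy (iii), $y_1$ is positive, and $y_0$ is not.

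Let $E$ be the set of pairs whose result is $\unk$ in $y_0$ or in $y_1$. Then $|E|\le q^2/(10n)$, so $E=E(z)$ for some $z$ that satisfies $\Phi$. This one $z$ certifies both $y_0z$ and $y_1z$. The trace $\st y_0z\en$ has risk at most $\varepsilon/2$, and $\st y_1z\en$ has risk at least $1-\varepsilon/2$. Since $D$ treats them alike, it is not $(\varepsilon,1-\varepsilon)$-correct. Thus $\opt(\varepsilon,1-\varepsilon)>2^n=2^{k^c}$ with $c=1/\kappa$. \qed
\end{proof}

\section{Learning from Queries Alone}\label{sec:mat}

The oracle calls of $\Learn$ contain the HMM itself. In the usual framework of active learning~\cite{Ang87}, the model is hidden behind a teacher. We show that the guarantee of Cor.~\ref{cor:three} is then out of reach, even if membership queries return exact risks.

A \emph{query learner} has unlimited computational power and may use randomness. It can ask for the risk of a word, and is told if the word is not a trace. It can also submit a monitor, and then receives a confirmation or a counterexample of the teacher's choice.

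\begin{theorem}\label{thm:mat}
Fix a rational $\gamma\in(0,1/5]$. For every $n$, there is a family of HMMs of size $\poly(n)$, with $h=2n^2+2$ and $\opt_\gamma\le\poly(n)$, and there are teachers for them, such that the following holds. Suppose that a query learner submits and outputs only monitors with fewer than $2^n$ states, and that on every member it outputs a $(\gamma,1-\gamma)$-correct monitor with probability at least $1/2$. Then it makes at least $\frac12e^{\gamma^2n/32}-1$ queries in the worst case.
\end{theorem}

The factor $(1-2\gamma)/\gamma$ is at least three and can be made arbitrarily large. So Cor.~\ref{cor:three} solves these same instances in expected polynomial time with an NP oracle. The proof adapts Angluin's approximate fingerprints~\cite{Ang90}.

\begin{proof}
Write $w\in\{0,1\}^{2n^2}$ as $u_1v_1\cdots u_nv_n$ with $u_j,v_j\in\F_2^n$. Let $d(w)$ be the fraction of indices $j$ with $u_j\ne v_j$. Let $H=(H_1,\dots,H_n)$ consist of linear maps from $\F_2^n$ to $\F_2^b$, where $b=\lceil\log(8/\gamma)\rceil$. Let $g_H(w)\le d(w)$ be the fraction of indices with $H_ju_j\ne H_jv_j$. An automaton with $\poly(n)$ states computes $g_H$.

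Say that $w$ \emph{exposes} $H$ if $d(w)-g_H(w)>\gamma/4$. For fixed $w$ and uniform $H$, each index contributes to this difference independently, with probability at most $\gamma/8$. By Hoeffding's inequality, $w$ exposes $H$ with probability at most $e^{-\gamma^2n/32}$.

We build $\M_H$ by Lem.~\ref{lem:nfa}, with $\eta=\gamma/4$ and a size bound $s$ that does not depend on $H$. For $0\le i\le n$, the languages are
\[ L_i=\{w: d(w)\ge i/n\},\qquad L_{n+1+i}=\{w: g_H(w)=i/n \text{ and } w\text{ exposes }H\}, \]
both with value $i/n$. They have NFAs of polynomial size, since a lower bound on $d(w)$ is checked by guessing positions where $u_j$ and $v_j$ differ.

For every $w$, the risk of $\st w\en$ is within $\gamma/2$ of $g_H(w)$. Consider the monitor that accepts $\st w\en$ iff $g_H(w)>\lambda+\gamma/2$ and rejects all other traces. It is $(\lambda,\lambda+\gamma)$-correct, so $\opt_\gamma\le\poly(n)$.

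Let $\M_*$ be built in the same way, but with $L_{n+1},\dots,L_{2n+1}$ empty. It has the same traces as $\M_H$. By~\eqref{eq:risk}, their risks can differ only on traces $\st w\en$ where $w$ exposes $H$.

No monitor with fewer than $2^n$ states is correct for $\M_*$. Indeed, from any state, two distinct words $u,u'\in\F_2^n$ lead to the same state, and so do $uu$ and $u'u$. Repeating this $n$ times gives two words with $d=0$ and $d=1$ that the monitor treats alike. Fix a teacher for $\M_*$. The teacher for $\M_H$ copies its answer whenever that answer is valid for $\M_H$, and otherwise gives any valid answer.

Suppose the learner makes at most $t$ queries on every $\M_H$. Fix its coins, and run it against $\M_*$ for at most $t$ queries. This run determines at most $t+1$ words: the queried words, the counterexamples received, and a counterexample to its output, if it has one. These words do not depend on $H$. If none has the form $\st w\en$ with $w$ exposing $H$, the run against $\M_H$ is the same and its output is incorrect. So the probability of success for uniform $H$ is at most $(t+1)e^{-\gamma^2n/32}$. This must be at least $1/2$. \qed
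\end{proof}

\section{Related Work}

The results connect \emph{monitoring of stochastic systems} with \emph{automata minimization} and \emph{hypothesis selection}.

\paragraph{Monitors for stochastic systems.}
We take trace risk from Junges, Torfah and Seshia~\cite{JTS21}. The closest work is that of van der Maas and Junges~\cite{MJ25}, from which we take the notion of correctness and the use of a verifier during learning. Their hardness proof lets the hidden state select a clause, as our NFA for uncertified words does. Skurka et al.~\cite{SMJT26} learn interval HMMs and compute risks on them. To our knowledge, no earlier learner for HMM monitors has a size guarantee relative to the best monitors with tolerance.

\paragraph{Automata with don't cares.}
Minimizing an incompletely specified machine~\cite{Pfl73} and finding a smallest DFA consistent with a sample~\cite{Gol78} are NP-hard. The latter problem is also hard to approximate~\cite{PW93}, even within a factor $n^{1-\varepsilon}$ for samples of size $n$~\cite{CLN14}. The decision versions of these problems lie in NP, so they pose no obstacle to a learner with an NP oracle. Active learners for minimal separating automata are given in~\cite{CFCTW09,MWSKFS23,LSV26}. Theorem~\ref{thm:mat} bounds what any method can achieve for monitors if it uses only membership and validity queries.

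\paragraph{Selecting a hypothesis.}
Bshouty et al.~\cite{BCGKT96} use an NP oracle to sample consistent hypotheses, and submit their majority vote. A majority of $t$ DFAs with $k$ states may need on the order of $k^t$ states, so this does not give a small monitor. Our loop follows the related idea of elimination by sampled opponents, which underlies Cai's proof that $\mathrm{S}_2^p\subseteq\mathrm{ZPP}^{\mathrm{NP}}$~\cite{Cai07}. What we add is that triples of monitors admit the required comparison. Pairwise tests also give a factor three in density estimation~\cite{Yat85,DL01}. There, allowing outputs outside the class improves the factor to two~\cite{BKM19}. In our setting, far larger outputs do not improve it (Cor.~\ref{cor:opt}).

\paragraph{Lower-bound techniques.}
Umans~\cite{Uma99} proved inapproximability of $\Sigma_2^p$ minimization problems using dispersers, and Mossel and Umans~\cite{MU02} used list decoding for a related purpose. Consistent readers are a layered form of self-verifying automata. Las Vegas automata, which must answer with probability at least $1/2$ on every word, save at most quadratically over DFAs~\cite{HS01}. Our readers are consistent on every word but need to answer only on some, and Lem.~\ref{lem:reader} shows that the saving can then be stretched-exponential.

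\section{Conclusion and Future Work}

For a known HMM and a unary-coded horizon, an NP oracle suffices to learn verified monitors that are as small as those available at a third of the tolerance. The factor is optimal unless the polynomial hierarchy collapses, and no constant factor is possible from queries alone. Three questions remain.
(1)~Can the learner be made deterministic?
(2)~How does it perform when uniform sampling is replaced by practical SAT-based samplers?
(3)~The constant $c$ in our proof of Thm.~\ref{thm:hard} is very small. Can it be brought close to one?

\end{document}
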